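# A short convergence proof for a derivative-free nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the main convergence theorem for the derivative-free nonmonotone line search of Diniz-Ehrhardt, Martínez and Raydan. For a continuously differentiable objective that is bounded below on the iterates, the theorem states that, along a distinguished subsequence, a limit of search directions is never a descent direction at the corresponding limit point. We keep the original hypotheses and conclusion. The proof examines one fixed round of backtracking, and it needs no induction over blocks of iterations, no sequence of rejected steps and no Mean Value Theorem. When the sufficient-decrease coefficients stay away from zero, it also applies to objectives that are only continuous, with the upper Dini derivative in place of the directional derivative.

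**Keywords:** nonmonotone line search, derivative-free optimization, global convergence, random directions.

## 1 Introduction

We give a short convergence proof for the line search designed by Diniz-Ehrhardt, Martínez and Raydan (DMR) [4] for the problem

$$\text{Minimize } f(x) \quad \text{subject to} \quad x\in\mathbb R^n, \tag{1}$$

in which $f$ is continuously differentiable but only its values can be computed.

The DMR scheme draws on three earlier techniques. As in Grippo, Lampariello and Lucidi (GLL) [8], a trial value is compared with the largest of several recent values. As in Li and Fukushima (LF) [9], the test includes a summable tolerance, so that ascent directions may be used. As in Lucidi and Sciandrone [10], several directions may be tried in one iteration. The main result of [4], its Theorem 1, covers all these features at once, and the other convergence statements of that paper are deduced from it.

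The proof in [4] has two parts. An induction over blocks of iterations, related to a construction of Birgin, Martínez and Raydan [2], shows that the required decrease vanishes on a subsequence. The Mean Value Theorem is then applied to rejected steps whose lengths tend to zero. Both devices reappear in the analysis of a bound-constrained variant by Frau and Pilotta [6]. More recently, Ding, Tran and Vicente [3] used corrected merit functions to obtain complexity bounds for nonmonotone direct search. Their results assume a Lipschitz gradient and concern a different step-size rule.

Our proof replaces the two parts by adaptations of two classical ideas. The first is the GLL observation that the maximum of the recent values does not increase (see [1, Proposition 4.4] for a recent use). It survives the LF tolerance by the standard device of adding the tail of the series. The second is to fix the backtracking level before passing to the limit in the iterates. Fliege and Svaiter [5] argue in this way for Armijo steps on a fixed grid, and the underlying principle of uniform decrease near a nonstationary point is that of Polak [11]. In the DMR scheme there is no grid, and different directions have different steps. However, all the steps of a given round lie in one compact interval that excludes zero, and this is enough. Our contribution is the short proof that results from combining these ideas.

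In Section 2 we state the algorithm and prove the theorem, and then recover its consequences for stationarity. In Section 2.1 we compare the proof with the original one. We also show there that the probability hypothesis of the random-direction result in [4] cannot be read unconditionally.

**Notation**

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $g=\nabla f$, and $\mathbb N=\{0,1,2,\dots\}$. References to statements of [4] are to the report version.

## 2 The model algorithm and its convergence

Fix $x_0\in\mathbb R^n$, an integer $M\ge1$ and numbers $0<\tau_{min}<\tau_{max}<1$. The tolerances $\eta_k>0$ have a finite sum $\eta$. The coefficients $\beta_k$ satisfy $0<\beta_k\le B$ for some constant $B$ and, for every infinite $J\subset\mathbb N$,

$$\lim_{k\in J}\beta_k=0\ \Longrightarrow\ \lim_{k\in J}g(x_k)=0. \tag{2}$$

Iteration $k$ proceeds as follows.

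**Algorithm 1.** (Model algorithm of [4])

**Step 1.** *Directions and reference value.* Select a nonempty finite set $D_k\subset\mathbb R^n$, give each $v\in D_k$ the trial step $\alpha(v)=1$, and put

$$\bar f_k=\max\{f(x_i) : \max\{0,k-M+1\}\le i\le k\}.$$

**Step 2.** *Backtracking.* As long as no $v\in D_k$ satisfies

$$f(x_k+\alpha(v)v)\le\bar f_k+\eta_k-\alpha(v)^2\beta_k, \tag{3}$$

replace every $\alpha(v)$ by a number in $[\tau_{min}\alpha(v),\tau_{max}\alpha(v)]$.

**Step 3.** *New iterate.* Take any $v\in D_k$ satisfying (3), put $\alpha_k=\alpha(v)$, and let $x_{k+1}$ be any point with $f(x_{k+1})\le f(x_k+\alpha_kv)$.

Step 2 terminates because $f$ is continuous and $\bar f_k+\eta_k>f(x_k)$. Two facts can be read directly from the algorithm. First,

$$f(x_{k+1})\le\bar f_k+\eta_k-\alpha_k^2\beta_k. \tag{4}$$

Second, after $m$ reductions in Step 2,

$$\alpha(v)\in I_m:=[\tau_{min}^m,\tau_{max}^m]\quad\text{for every } v\in D_k. \tag{5}$$

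For each $\ell\ge1$, choose $\nu(\ell)\in\{(\ell-1)M+1,\dots,\ell M\}$ with $f(x_{\nu(\ell)})=\bar f_{\ell M}$. The distinguished subsequence of [4] is indexed by

$$K=\{\nu(\ell)-1:\ell\ge1\}. \tag{6}$$

**Proposition 1.** *The sequence $W_k=\bar f_k+\sum_{j\ge k}\eta_j$ is nonincreasing. If $\{f(x_k)\}$ is bounded below, then $\lim_{k\in K}\alpha_k^2\beta_k=0$.*

*Proof.* By (4), $\bar f_{k+1}\le\max\{\bar f_k,f(x_{k+1})\}\le\bar f_k+\eta_k$, that is, $W_{k+1}\le W_k$. If $\{f(x_k)\}$ is bounded below, then $W_k$ has a finite limit, and hence so does $\bar f_k$. For $k=\nu(\ell)-1$, inequality (4) reads

$$\alpha_k^2\beta_k\le\bar f_k-\bar f_{\ell M}+\eta_k,$$

and the right-hand side tends to zero as $\ell\to\infty$. □

**Theorem 1** ([4, Theorem 1])**.** *Let Algorithm 1 generate $\{x_k\}$, with $\{f(x_k)\}$ bounded below, and let $d_k\in D_k$ be arbitrary. Then every limit point $(x_*,d)$ of $\{(x_k,d_k)\}_{k\in K}$ satisfies*

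$$\langle g(x_*),d\rangle\ge0. \tag{7}$$

*Proof.* Let $(x_k,d_k)\to(x_*,d)$ along an infinite set $J\subset K$, and suppose that $\langle g(x_*),d\rangle<0$. By the definition of the derivative, $[f(x_*+td)-f(x_*)]/t<-Bt$ for all small $t>0$. So we can fix $m$ such that

$$f(x_*+td)<f(x_*)-Bt^2\quad\text{for all } t\in I_m. \tag{8}$$

Since $f$ is continuous and $I_m$ is compact, (8) remains true with $(x_k,d_k)$ in place of $(x_*,d)$ for all large $k\in J$.

For these $k$, the direction $d_k$ passes the test (3) with any step in $I_m$, because $f(x_k)\le\bar f_k$ and $\beta_k\le B$. By (5), Step 2 therefore makes at most $m$ reductions, and $\alpha_k\ge\tau_{min}^m$ whichever direction is accepted.

Proposition 1 now gives $\lim_{k\in J}\beta_k=0$. By (2) and the continuity of $g$, we get $g(x_*)=0$, which contradicts $\langle g(x_*),d\rangle<0$. □

**Remark 1.** The compactness step uses only that a continuous function which is negative on a compact set is negative within some fixed distance of that set. Here the function is $(x,v,t)\mapsto f(x+tv)-f(x)+Bt^2$, and the set is $\{(x_*,d)\}\times I_m$.

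**Remark 2.** Suppose that $f$ is only continuous, and replace (2) by $\inf_k\beta_k>0$. Then Theorem 1 holds with (7) replaced by

$$\limsup_{t\downarrow0}\frac{f(x_*+td)-f(x_*)}{t}\ge0.$$

Indeed, if this upper limit is negative, then (8) holds for some $m$. The same proof leads to $\lim_{k\in J}\beta_k=0$, which is now a contradiction by itself.

The proof of the main theorem is complete. We add its two consequences, whose derivations follow [4].

**Corollary 1.** *Let $\theta\in(0,1)$ and $0<\Delta_{min}<\Delta_{max}<\infty$, and let the set $\Omega=\{x: f(x)\le f(x_0)+\eta\}$ be bounded. If, for infinitely many $k\in K$, some $d_k\in D_k$ satisfies*

$$\Delta_{min}\le\|d_k\|\le\Delta_{max}\quad\text{and}\quad\langle g(x_k),d_k\rangle\le-\theta\|g(x_k)\|\,\|d_k\|, \tag{9}$$

*then $\liminf_{k\to\infty}\|g(x_k)\|=0$.*

*Proof.* Since $f(x_k)\le W_k\le W_0=f(x_0)+\eta$, the iterates lie in the compact set $\Omega$, on which $f$ is bounded below. The pairs $(x_k,d_k)$ with $k\in K$ that satisfy (9) thus have a limit point $(x_*,d)$, and $d\ne0$. By Theorem 1 and (9),

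$$0\le\langle g(x_*),d\rangle\le-\theta\|g(x_*)\|\,\|d\|.$$

Hence $g(x_*)=0$, and the continuity of $g$ gives the claim. □

Condition (9) cannot be checked without the gradient, but a random direction may satisfy it with positive probability. Suppose that $d_k\in D_k$ is random. Let $A_k$ be the event (9), and let $\mathcal F_k$ be the $\sigma$-algebra generated by $A_0,\dots,A_{k-1}$.

**Theorem 2** ([4, Theorem 2], in conditional form)**.** *Let $\Omega$ be bounded and suppose that, for some $p\in(0,1)$ and all $k$,*

$$\mathbb P(A_k\mid\mathcal F_k)\ge p\quad\text{almost surely}. \tag{10}$$

*Then $\liminf_{k\to\infty}\|g(x_k)\|=0$ with probability one.*

*Proof.* Put $E_\ell=A_{(\ell-1)M}\cap\dots\cap A_{\ell M-1}$. Successive conditioning gives $\mathbb P(E_\ell\mid\mathcal F_{(\ell-1)M})\ge p^M$. So, for each $r$, the probability that none of $E_{r+1},\dots,E_{r+s}$ occurs is at most $(1-p^M)^s$, which tends to zero as $s\to\infty$. Almost surely, then, infinitely many $E_\ell$ occur. When $E_\ell$ occurs, (9) holds at the index $\nu(\ell)-1\in K$. Hence Corollary 1 applies almost surely. □

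**Remark 3.** Hypothesis (10) holds if the events $A_k$ are independent and have probability at least $p$. It also holds if each $A_k$ has probability at least $p$ given the whole past of the algorithm, as in the probabilistic descent condition of Gratton, Royer, Vicente and Zhang [7].

### 2.1 Discussion

We close with four questions. What has been removed from the original proof? Is the new argument only a rearrangement of the old one? Is the set $K$ needed? Why is (10) conditional?

On the first question, the proof in [4] bounds each value in a block of $M$ iterations by induction, derives a recursion between block maxima, and sums it. These steps disappear because the block maxima are the terms $\bar f_{\ell M}$ of a convergent sequence. The original proof then separates two cases according to the behavior of $\beta_k$. In the main case it passes from the accepted steps to rejected steps $t_k\to0$ along $d_k$, which need not be the accepted direction. It applies the Mean Value Theorem to these steps and controls an error term involving gradients at intermediate points. All of this is replaced by the single inequality (8), at a level $m$ that does not depend on $k$.

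The answer to the second question is no. The rejected-step argument works with the quotients $[f(x_k+t_kd_k)-f(x_k)]/t_k$, in which the base point and the step move together. Without smoothness, these do not control the directional derivative at $x_*$. For $f(x)=-|x|$, $x_k=-2t_k$ and $d_k=1$, they all equal $1$, whereas the directional derivative at $0$ is $-1$. Our argument differentiates only at $x_*$, which is why it gives Remark 2 with no additional work.

As for the third question, $K$ cannot be replaced by $\mathbb N$ in Theorem 1. Take $f(x)=x^2$, $x_0=2$, $M=2$, $\beta_k=1$ and $\eta_k=4^{-k}$. Let $D_k=\{d_k\}$, with $d_k=-1$ for even $k$ and $d_k=2^k$ for odd $k$. Halve the step at each reduction and set $x_{k+1}=x_k+\alpha_kd_k$. Then $\bar f_k=4$ throughout, and the accepted step is $1$ for even $k$ and $2^{-k}$ for odd $k$. The iterates alternate between $2$ and $1$, and $K$ consists of the odd indices. At every even index, $\langle g(x_k),d_k\rangle=-4$.

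Finally, Theorem 2 of [4] is worded in terms of independent directions with $\mathbb P(A_k)>p$, and its proof multiplies these probabilities. But $A_k$ also depends on $x_k$, and the unconditional bound does not suffice. Take $f(x)=x^2$, $x_0=1$, $\beta_k=1$, $\Delta_{min}<1<\Delta_{max}$ and $D_k=\{d_k\}$. Let $d_0=\pm1$ with equal probabilities and $d_k=1$ for $k\ge1$, so that the directions are independent. Let $x_{k+1}$ be whichever of $x_k$ and $x_k+\alpha_kd_k$ has the smaller value of $f$. If $d_0=-1$, then $x_k=0$ for all $k\ge1$ and every $A_k$ occurs. If $d_0=1$, then $x_k=1$ for all $k$ and no $A_k$ occurs. Thus $\mathbb P(A_k)=1/2$ for every $k$, and yet with probability $1/2$ the gradient equals $2$ at every iterate. Hypothesis (10) justifies the multiplication in [4]. Theorem 1 is deterministic and is not affected by this point.
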